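# A Short Proof of Consistency for Auto-Regressive Identification of Networks with Latent Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stable linear networks in which white noise drives the measured (*manifest*) nodes and no input reaches the unmeasured (*latent*) ones. Nozari, Zhao, and Cortés showed that an auto-regressive model fitted by least squares recovers the manifest transfer function, with a large-sample $H_\infty$ error that decays exponentially in the model order. We give a short proof of their theorem. We write down the limiting residual, verify the normal equations by one cancellation, and evaluate the residual on an exponential input. The outcome is an exact expression for the identification error. It yields the theorem without the polynomial factor in the original bound, and it shows that the error vanishes at a finite order when the latent subnetwork is acyclic. An example shows that the exponential rate is optimal.

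## I. Introduction

Recordings of a large network, such as the brain, rarely cover all of its nodes. A common practice is to fit an auto-regressive (AR) model to the available channels and read the interactions from its transfer function. Because the unmeasured nodes store information about the past, a model of finite order is in general biased, no matter how long the recording is. The main theorem of Nozari, Zhao, and Cortés [1, Thm. IV.4] bounds this bias by a quantity that decays exponentially in the order. In this paper, we show that the bias can be computed exactly with less work than has been used to bound it.

*Literature review:* The proof in [1] first compares the network with an ideal truncated AR model. It then compares that model with the least-squares one, using a spectral integral, entrywise estimates, and perturbation of singular values. Its constants involve the inverse of a block Toeplitz covariance matrix whose size grows with the order. A uniform bound on this inverse is needed and is left implicit there.

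The theorem can also be reached through the theory of long auto-regressions [2]–[4]; see [5] for a recent treatment and [6] for finite-sample bounds. This route combines a uniform lower bound on the covariance of the regressors with an estimate of the tail of an infinite AR expansion. Alternatively, one can invoke Baxter's inequality [7], [8], which already contains the required comparison between finite and infinite predictors. The work [9] gives closed-form finite predictors for multivariate ARMA processes, by a long argument based on matrix outer functions.

Our ingredients come from linear estimation and are not new. Lemma III.1 below is the usual unrolling of a predictor, see e.g. [10, eq. (5.21)]. Treating the initial state as a regression parameter is the idea behind partitioned filtering [11] and the likelihood formula of [12], and the predictor that results is the finite-horizon Kalman predictor. The vector in parentheses in (13) is a complementary variable in the sense of Weinert and Desai [13]. The closest computation we know is in the proof of [14, Prop. 4]. It uses the same triangular change of variables and the same product of Gramians, for scalar outputs and an infinite horizon, to find canonical correlations. We are not aware of an earlier use of these tools to obtain the error formula (15) or the theorem of [1].

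*Statement of contributions:* We prove [1, Thm. IV.4] with the bound $(\bar\beta\tau^2+\bar\gamma)\bar\rho^\tau$ improved to $\bar\gamma\bar\rho^\tau$, and with almost sure convergence in place of convergence in probability. The proof consists of Lemma III.1, Proposition IV.1, and Theorem IV.3. It needs no spectral density, Parseval identity, infinite AR expansion, or uniform estimate on Toeplitz matrices. Apart from elementary matrix facts, its only external input is the ergodic theorem, which [1] also uses. The same identities give the coefficient bound and the exact identification theorem of [1]. They also give its approximation theorem for the ideal model, whose statement needs a small correction.

*Notation:* We write $\|M\|$, $\rho(M)$, and $M^+$ for the spectral norm, spectral radius, and pseudo-inverse of a matrix $M$, and $\succeq$ for the positive semidefinite order. For a rational matrix function $G$, we set $\|G\|_\infty=\sup_{|z|\ge1}\|G(z)\|$. This dominates the supremum over the unit circle used in [1], and equals it when $G$ is proper and stable. Limits in probability are denoted by $\operatorname{plim}$.

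## II. Problem formulation

Consider a network of $n$ nodes, the first $n_m$ of which are manifest. The latent nodes are passive, meaning that they receive no input. The dynamics are

$$
x(k+1)=Ax(k)+Bu(k),\qquad y(k)=B^Tx(k), \tag{1}
$$

where

$$
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}\in\mathbb R^{n\times n},\qquad B=\begin{bmatrix}I_{n_m}\\0\end{bmatrix},
$$

and the initial state is arbitrary. Let $X(z)=(zI-A)^{-1}B$. The *manifest transfer function* is $T=B^TX$. In [1], $u$ and $T$ are called $u_m$ and $T_{x_mu_m}$. The following hypotheses are in force throughout.

**Assumption II.1.** $\rho(A)<1$ and $\rho(A_{22})<1$.

**Assumption II.2.** The inputs $u(k)$ are i.i.d., with mean zero and covariance $I$.

In particular, $\|X\|_\infty$ and $\|T\|_\infty$ are finite. The work [1] also assumes that the inputs have a density, which we do not need.

An AR model of order $\tau\ge1$ with coefficients $M_0,\dots,M_{\tau-1}$ has transfer function $P^{-1}$, where

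$$
P(z)=zI-\sum_{i=0}^{\tau-1}z^{-i}M_i. \tag{2}
$$

Let $\phi(k)=[y(k)^T\ \cdots\ y(k-\tau+1)^T]^T$. The least-squares auto-regressive (LSAR) estimate from $y(1),\dots,y(N)$ is

$$
[\hat A_0\ \cdots\ \hat A_{\tau-1}]=\Big(\frac1N\sum_{k=\tau}^{N-1}y(k+1)\phi(k)^T\Big)\Big(\frac1N\sum_{k=\tau}^{N-1}\phi(k)\phi(k)^T\Big)^{+}. \tag{3}
$$

We denote the corresponding function (2) by $\hat P_{N,\tau}$ and its inverse by $T_{ye}(N,\tau)$. Our task is to prove the following statement, which is [1, Thm. IV.4].

**Problem II.3** ***(Consistency of the LSAR method).*** Show that, for each $\bar\rho\in(\rho(A_{22}),1)$, there are $\bar\beta,\bar\gamma,\tau_0>0$ with

$$
\Big\|\operatorname*{plim}_{N\to\infty}T_{ye}(N,\tau)-T\Big\|_\infty\le(\bar\beta\tau^2+\bar\gamma)\bar\rho^\tau\qquad\text{for all }\tau\ge\tau_0, \tag{4}
$$

so that $T_{ye}(N,\tau)$ tends to $T$ in probability as $N\to\infty$ and then $\tau\to\infty$.

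Two elementary facts let us pass from residuals to transfer functions. First, for $|z|\ge1$ and $b\in\mathbb C^{n_m}$, the sequences

$$
u(k)=z^kb,\qquad x(k)=z^kX(z)b,\qquad y(k)=z^kT(z)b \tag{5}
$$

solve (1). Along this solution, the residual $y(\tau+1)-\sum_{i=0}^{\tau-1}M_iy(\tau-i)$ equals $z^\tau P(z)T(z)b$. Second, if $PT=I+\Delta$ with $\|\Delta\|_\infty\le\frac12$, then $\|(I+\Delta)^{-1}\|_\infty\le2$, and hence

$$
P^{-1}=T(I+\Delta)^{-1},\qquad \|P^{-1}-T\|_\infty=\|P^{-1}\Delta\|_\infty\le2\|T\|_\infty\|\Delta\|_\infty. \tag{6}
$$

## III. Auto-regressive description of the manifest subnetwork

In this section we show that, over a finite window, the output obeys an AR equation up to a term that depends only on the initial state. Define

$$
H=[A_{11}\ \ A_{12}],\qquad F=A-BH=\begin{bmatrix}0&0\\A_{21}&A_{22}\end{bmatrix},\qquad C_k=HF^k .
$$

Explicitly, $C_0=H$ and

$$
C_k=A_{12}A_{22}^{k-1}[A_{21}\ \ A_{22}],\qquad k\ge1. \tag{7}
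$$

The matrices $\tilde A_k^*=C_kB$, namely $A_{11},\ A_{12}A_{21},\ A_{12}A_{22}A_{21},\dots$, are the ideal AR coefficients of [1]. By the spectral radius formula, for each $\bar\rho\in(\rho(A_{22}),1)$ there is $\kappa>0$ such that

$$
\|C_k\|\le\kappa\bar\rho^k\quad\text{for all }k\ge0. \tag{8}
$$

In particular, $s=\sum_{k\ge0}\|C_k\|$ is finite.

**Lemma III.1** ***(Finite-window identity).*** *Every real or complex solution of (1) satisfies, for $k\ge0$,*

$$
v_k\triangleq y(k+1)-\sum_{i=0}^{k-1}\tilde A_i^*y(k-i)=u(k)+C_kx(0). \tag{9}
$$

*Proof.* We have $y(k+1)=Hx(k)+u(k)$, and so $x(k+1)=Fx(k)+By(k+1)$. Iterating the second equation gives $x(k)=F^kx(0)+\sum_{i=0}^{k-1}F^iBy(k-i)$. Substitute this into the first. ∎

The lemma already settles the accuracy of the ideal model. We record this consequence, although Section IV does not use it.

**Theorem III.2** ***(Error of the ideal AR model).*** *Let $\tilde P_\tau$ be given by (2) with $M_i=\tilde A_i^*$. For each $\bar\rho\in(\rho(A_{22}),1)$, there are $\bar\gamma,\tau_0>0$ such that $\|\tilde P_\tau^{-1}-T\|_\infty\le\bar\gamma\bar\rho^\tau$ for all $\tau\ge\tau_0$.*

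*Proof.* Evaluating (9) with $k=\tau$ on (5) gives $\tilde P_\tau T=I+z^{-\tau}C_\tau X$. Apply (6) and (8). ∎

**Remark III.3** ***(Small orders).*** In [1, Thm. III.2], this bound is asserted on the unit circle for every $\tau$. Enlarging $\bar\gamma$ does extend it to all orders for which $\tilde P_\tau^{-1}$ has no pole on the circle, but such poles can occur. For $n_m=1$ and $A=\left[\begin{smallmatrix}1&1\\-1/2&0\end{smallmatrix}\right]$, we have $\rho(A)=1/\sqrt2$ and $A_{22}=0$, whereas $\tilde P_1^{-1}=1/(z-1)$. The statement (4) is unaffected. □

## IV. Exact error of least-squares identification

In this section we correct $v_\tau$ so that it becomes uncorrelated with the regressors. This determines the limit of the LSAR estimate, and (5) then gives its transfer function.

### A. The limit of the least-squares estimate

Consider the positive semidefinite $n\times n$ matrices

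$$
\Sigma=\sum_{i=0}^\infty A^iBB^T(A^T)^i,\qquad W_\tau=\sum_{k=0}^{\tau-1}C_k^TC_k. \tag{10}
$$

We have $\|W_\tau\|\le s^2$ and $\det(I+\Sigma W_\tau)=\det(I+\Sigma^{1/2}W_\tau\Sigma^{1/2})\ge1$. By Cramer's rule, $d=\sup_\tau\|(I+\Sigma W_\tau)^{-1}\|$ is finite. Set

$$
D_\tau=C_\tau(I+\Sigma W_\tau)^{-1},\qquad\text{so that}\quad\|D_\tau\|\le d\,\|C_\tau\|. \tag{11}
$$

Define deterministic matrices $\bar A_0,\dots,\bar A_{\tau-1}$, which depend on $\tau$, by inserting the definition of each $v_k$ and collecting terms in

$$
e\triangleq v_\tau-D_\tau\Sigma\sum_{k=0}^{\tau-1}C_k^Tv_k=y(\tau+1)-\sum_{i=0}^{\tau-1}\bar A_iy(\tau-i). \tag{12}
$$

Since $C_\tau-D_\tau\Sigma W_\tau=D_\tau$, Lemma III.1 shows that, along every solution of (1),

$$
e=u(\tau)+D_\tau\Big(x(0)-\Sigma\sum_{k=0}^{\tau-1}C_k^Tu(k)\Big). \tag{13}
$$

We use this identity twice, first with a white input and then with an exponential one. For the first use, recall the ergodic theorem for i.i.d. sequences [15, Secs. 7.1–7.2]: if $\{u(k)\}_{k\in\mathbb Z}$ is i.i.d., $g$ is measurable, and $g_k=g(u(k),u(k-1),\dots)$ is integrable, then $\frac1N\sum_{k=1}^Ng_k\to\mathbb E[g_0]$ almost surely.

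**Proposition IV.1** ***(Almost sure limit of the LSAR estimate).*** *For every $\tau\ge1$ and $0\le i<\tau$, we have $\hat A_i\to\bar A_i$ almost surely as $N\to\infty$.*

*Proof.* Extend the input to an i.i.d. sequence on $\mathbb Z$, and consider first the stationary solution $x(k)=\sum_{i\ge0}A^iBu(k-1-i)$. Here $x(0)$ has mean zero and covariance $\Sigma$, and is independent of $u(0),u(1),\dots$. By (9) and (13),

$$
\mathbb E[e\,v_k^T]=D_\tau(\Sigma C_k^T-\Sigma C_k^T)=0,\qquad 0\le k<\tau. \tag{14}
$$

Stack $v_0,\dots,v_{\tau-1}$ into one vector. By definition it equals $L\phi(\tau)$ for a square matrix $L$, and by (9) its covariance is at least $I$. Thus $LRL^T\succeq I$, where $R=\mathbb E[\phi(\tau)\phi(\tau)^T]$, so both $L$ and $R$ are invertible. Now (14) gives $\mathbb E[e\,\phi(\tau)^T]=0$, that is,

$$
[\bar A_0\ \cdots\ \bar A_{\tau-1}]=\mathbb E[y(\tau+1)\phi(\tau)^T]\,R^{-1}.
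$$

By the ergodic theorem, the right-hand side is the almost sure limit of (3).

Any other solution differs from the stationary one by $A^k\delta$, where $\delta$ is the difference of the initial states. This sequence is square summable, so by the Cauchy–Schwarz inequality it does not change the limits of the two averages in (3). ∎

**Remark IV.2** ***(Recovery of direct and latent interactions).*** The norms of the coefficients of each $v_k$ add up to at most $1+s$. Hence (11) and (12) give, for every $\tau\ge1$,

$$
\sum_{i=0}^{\tau-1}\|\bar A_i-\tilde A_i^*\|\le d\,\|\Sigma\|\,s(1+s)\,\|C_\tau\|.
$$

By (8), this strengthens the entrywise bound $\beta\tau\bar\rho^\tau$ of [1, Prop. IV.1], which is used there to separate direct interactions from those that pass through latent nodes. □

### B. Convergence to the manifest transfer function

Let $\bar P_\tau$ be given by (2) with $M_i=\bar A_i$, and let $c=d\,(\|X\|_\infty+s\|\Sigma\|)$, a constant that depends only on the network. The next result solves Problem II.3.

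**Theorem IV.3** ***(Error formula and consistency of the LSAR method).*** *For every $\tau\ge1$, we have $\bar P_\tau T=I+\Delta_\tau$, where*

$$
\Delta_\tau(z)=z^{-\tau}D_\tau\Big(X(z)-\Sigma\sum_{k=0}^{\tau-1}z^kC_k^T\Big). \tag{15}
$$

*If $c\|C_\tau\|\le\frac12$, then $\|T_{ye}(N,\tau)-\bar P_\tau^{-1}\|_\infty\to0$ almost surely as $N\to\infty$, and*

$$
\|\bar P_\tau^{-1}-T\|_\infty\le2c\,\|T\|_\infty\|C_\tau\|. \tag{16}
$$

*In particular, for each $\bar\rho\in(\rho(A_{22}),1)$, there are $\bar\gamma,\tau_0>0$ such that*

$$
\Big\|\operatorname*{plim}_{N\to\infty}T_{ye}(N,\tau)-T\Big\|_\infty\le\bar\gamma\bar\rho^\tau\qquad\text{for all }\tau\ge\tau_0. \tag{17}
$$

*Proof.* On the solution (5), the left-hand side of (13) is $z^\tau\bar P_\tau(z)T(z)b$ and the right-hand side is $z^\tau(I+\Delta_\tau(z))b$. This proves the first claim. Since $|z^{k-\tau}|\le1$ for $|z|\ge1$ and $k\le\tau$, (11) gives $\|\Delta_\tau\|_\infty\le c\|C_\tau\|$.

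Suppose that $c\|C_\tau\|\le\frac12$. Then (6) gives (16). By Proposition IV.1, almost surely $\hat P_{N,\tau}T\to I+\Delta_\tau$ uniformly on $|z|\ge1$. Therefore

$$
T_{ye}(N,\tau)=T(\hat P_{N,\tau}T)^{-1}\to T(I+\Delta_\tau)^{-1}=\bar P_\tau^{-1},
$$

also uniformly. Finally, (17) follows from (8), with $\bar\gamma=2c\kappa\|T\|_\infty$ and any $\tau_0\ge1$ such that $c\kappa\bar\rho^{\tau_0}\le\frac12$. ∎

The two limits can also be taken together. For $\tau\ge\tau_0$, choose $N_\tau$ such that $\Pr(\|T_{ye}(N,\tau)-\bar P_\tau^{-1}\|_\infty>1/\tau)\le1/\tau$ for all $N\ge N_\tau$. Then $\|T_{ye}(N,\tau)-T\|_\infty\to0$ in probability whenever $\tau\to\infty$ with $N\ge N_\tau$.

**Remark IV.4** ***(Comparison with the standard argument).*** The shortest alternative proof of (4) that we know adapts the method of [2]–[5]. Like ours, it needs a law of large numbers and an inversion step such as (6). In between, it has four steps:

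1. Expand $T^{-1}$ in an infinite series and estimate its tail.
2. Bound $R$ from below, uniformly in $\tau$, through the spectral density and Parseval's identity.
3. Project the tail onto the regressors to bound the coefficient error in $\ell^2$.
4. Convert this into an $H_\infty$ bound, losing a factor $\sqrt\tau$, and add the truncation error.

Here these steps are replaced by the substitution (13) and the cancellation (14). The matrix $R$ only has to be invertible, and the inverse that we bound in its place has the fixed size $n\times n$. This simplification uses the finite-dimensional state in (1), which the general theory does not assume. □

### C. Acyclic latent subnetworks

The bound (16) is proportional to $\|C_\tau\|$, so the exact identification result [1, Thm. IV.8] needs no separate argument.

**Corollary IV.5** ***(Exact identification at finite order).*** *Suppose that $A_{22}^{\tau_{22}}=0$ for some $\tau_{22}\ge1$. For every $\tau\ge\tau_{22}+1$, we have $\|T_{ye}(N,\tau)-T\|_\infty\to0$ almost surely as $N\to\infty$.*

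*Proof.* By (7), $C_\tau=0$. Apply Theorem IV.3. ∎

## V. Example

We use the error formula to show that the rate in Theorem IV.3 is optimal.

**Example V.1** ***(Two-node network).*** Let $n_m=1$, $0<a<1$, and

$$
A=a\begin{bmatrix}-1&-1\\1&1\end{bmatrix}.
$$

Then $A^2=0$, $\rho(A_{22})=a$, and $T(z)=(z-a)/z^2$. With $\mathbf 1=[1\ \ 1]^T$, we have $C_k=-a^{k+1}\mathbf 1^T$. From $\mathbf 1^TA=0$ we get $\mathbf 1^T\Sigma\mathbf 1=1$ and $\mathbf 1^TX(z)=1/z$. Thus (11) and (15) become

$$
D_\tau=-\frac{a^{\tau+1}}{\sum_{k=0}^\tau a^{2k}}\,\mathbf 1^T,\qquad \Delta_\tau(z)=-\Big(\frac az\Big)^{\tau+1}\frac{\sum_{k=0}^\tau(az)^k}{\sum_{k=0}^\tau a^{2k}}.
$$

At $z=1$, this gives

$$
\bar P_\tau^{-1}(1)-T(1)=-\frac{T(1)\Delta_\tau(1)}{1+\Delta_\tau(1)}=\frac{(1-a^2)\,a^{\tau+1}}{1-a^{\tau+2}}.
$$

For this network, neither (4) nor (17) holds with any $\bar\rho\in(0,\rho(A_{22}))$. □

## VI. Conclusions

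We have derived the consistency theorem of [1] from one identity for the least-squares residual. With a white input, the identity verifies the normal equations, and with an exponential input, it gives the error in the transfer function. The error has the left factor $A_{12}A_{22}^{\tau-1}$, which accounts both for its exponential decay and for its vanishing in the acyclic case. Like the theorem of [1], our result does not quantify the data length needed at a given order. Combining (15) with finite-sample estimates such as those in [5], [6] is a natural next step.
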